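\documentclass[11pt]{article}
\usepackage[letterpaper,textwidth=16cm,vcentering,hcentering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\ka}{\kappa}
\newcommand{\vp}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{On a Schur-majorization refinement of the spherically invariant\\ Rademacher--Gaussian comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
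Let $U_1,\dots,U_n$ be independent and uniform on the unit sphere in $\R^d$. Suppose that $a_1^2+\dots+a_n^2=1$ and that $(a_1^2,\dots,a_n^2)$ majorizes $(b_1^2,\dots,b_n^2)$. We prove the inequality
\[
\P(\|a_1U_1+\dots+a_nU_n\|>u)\le c\,\P(\|b_1U_1+\dots+b_nU_n\|>u)
\]
with $c=1$ when $d\ge2$, $u>0$, and $u-1/u\ge12/(d-1)$. In this range, equal coefficients therefore give the exact upper bound on the tail for every $n$, and this bound is strictly less than the Gaussian tail. The threshold for $u^2$ is $1+12/d+O(1/d^2)$, and it cannot be lowered below $1+2/d$. When $d\ge3$, we also prove the inequality for all real $u$, with $c=2e^3/9$. In these dimensions, Pinelis's Gaussian comparison is a limit case.
\end{abstract}

A Gaussian bound on the tail of a sum is convenient, but it usually involves two losses. The number of summands is forgotten, so that a bounded random variable (r.v.) is compared with an unbounded one. In addition, a constant factor appears, typically when one passes from moments to tails. To remove both losses, one has to find the sum whose tail is the largest.

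For moments, such extremal problems are often solved by majorization: the more evenly the variance is shared among the summands, the larger the moment. In this note we show that the same principle governs the tails of sums of spherically distributed random vectors in every dimension $d\ge2$, beyond an explicit threshold. In high dimensions, this threshold is only slightly above the median of the limiting Gaussian norm.

Let us first fix the notation and recall the earlier results. Write $x\cdot y$ and $\|x\|$ for the Euclidean inner product and norm. Let $U_1,U_2,\dots$ be independent and uniform on the unit sphere $S^{d-1}\subset\R^d$, and let $Z_d$ be a standard normal vector in $\R^d$, independent of them. For $\ba=(a_1,\dots,a_n)\in\R^n$, put
\[
S_\ba:=a_1U_1+\dots+a_nU_n,\qquad \ba^2:=(a_1^2,\dots,a_n^2).
\]
The Gaussian comparison in question is
\begin{equation}\label{eq:gauss}
\P(\|S_\ba\|>u)\le c\,\P(\|Z_d\|>u\sqrt d\,)
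\qquad\text{for all unit vectors $\ba$ and all real $u$.}
\end{equation}

For $d=1$, the $U_i$ are Rademacher r.v.'s. Building on work of Eaton \cite{eaton}, Pinelis \cite{pin94} proved \eqref{eq:gauss} in this case with the factor
\[
c_3:=2e^3/9=4.46\dots.
\]
Bobkov, G\"otze and Houdr\'e \cite{BGH} gave an inductive proof with a larger factor. The best factor for $d=1$, which is $3.17\dots$, was found by Bentkus and Dzindzalieta \cite{BD}.

Oleszkiewicz conjectured that \eqref{eq:gauss} holds with a factor independent of $d$. Nayar and Tkocz \cite{NT} confirmed this with $c=397$, and Pinelis \cite[Theorem~1]{pin16} obtained $c=c_3$. The latter result is our starting point. For summands uniform on an interval, the best factor was found by He, Tkocz and Wyczesany \cite{HTW}, who also conjectured that in their setting the factor can be dropped beyond a certain threshold.

The proof in \cite{pin16} rests on a theorem of Baernstein and Culverhouse. As usual \cite{MO}, $\bb^2\prec\ba^2$ means that for each $k$ the sum of the $k$ largest coordinates of $\bb^2$ is at most that of $\ba^2$, with equality for $k=n$. Theorem~1 in \cite{BC} asserts that then
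\begin{equation}\label{eq:BC}
\E f(S_\ba)\le\E f(S_\bb)
\end{equation}
for every bisubharmonic $f$, that is, every continuous $f\colon\R^d\to\R$ with $\De^2f\ge0$ in the sense of distributions. Only the Gaussian limit of \eqref{eq:BC} is used in \cite{pin16}.

The indicator of $\{y\colon\|y\|>u\}$ is not bisubharmonic for any $u>0$. Our main result is that \eqref{eq:BC} nevertheless holds for it as soon as $u$ is at least
\begin{equation}\label{eq:ud}
u_d:=\frac{6+\sqrt{36+(d-1)^2}}{d-1},
\qquad\text{the positive root of}\quad u-\frac1u=\frac{12}{d-1}.
\end{equation}

\begin{theorem}\label{th:1}
Let $d\ge2$, and let $\ba,\bb$ be unit vectors in $\R^n$ with $\bb^2\prec\ba^2$. Then
\begin{equation}\label{eq:main}
\P(\|S_\ba\|>u)\le\P(\|S_\bb\|>u)
\end{equation}
for all $u\ge u_d$. The inequality is strict unless $\bb^2$ is a permutation of $\ba^2$ or the right-hand side is $0$.
\end{theorem}

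In dimensions at least $3$, the remaining values of $u$ can be covered at the cost of the factor $c_3$.

\begin{theorem}\label{th:2}
Let $d\ge3$, and let $\ba,\bb$ be unit vectors in $\R^n$ with $\bb^2\prec\ba^2$. Then, for all real $u$,
\[
\P(\|S_\ba\|>u)\le c_3\P(\|S_\bb\|>u).
\]
\end{theorem}

Append zeros to $\ba$, take $\bb$ with equal coordinates, and let their number tend to infinity. Then Theorem~\ref{th:2} turns into \eqref{eq:gauss} with $c=c_3$, for $d\ge3$. In the range $u\ge u_d$, Theorem~\ref{th:1} replaces \eqref{eq:gauss} by a bound that is exact for each $n$; see Corollary~\ref{cor:1}.

The threshold is large in the lowest dimensions but decreases quickly: $u_2=12.08\dots$, $u_{10}=1.86\dots$, $u_{100}=1.06\dots$. Since $d\,u_d^2=d+12+O(1/d)$, the Gaussian tail $\P(\|Z_d\|>u_d\sqrt d\,)$ tends to $1/2$ as $d\to\infty$. Proposition~\ref{prop} shows that $d\,u_d^2$ cannot be replaced by anything less than $d+2$, and that both theorems fail for $d=1$. Schur ordering of tails beyond a threshold has been studied before for scalar sums of gamma r.v.'s; see Bock, Diaconis, Huffer and Perlman \cite{BDHP} and also \cite{RS}.

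The proof of Theorem~\ref{th:1} uses neither the induction of \cite{BGH,NT} nor the passage from moments to tails of \cite{pin94,pin16}. Its idea is that, for a smoothed indicator $f$, the expectation $\E\De^2f(S_\ba)$ is nonnegative even though $\De^2f$ changes sign. Let $\F$ be the class of all functions on $\R^d$ of the form
\[
f(y)=F(\|y\|^2),\qquad F(t)=\int_{-\infty}^t\psi(s)\,ds,
\]
where $\psi\ge0$ is infinitely differentiable, with compact support in $(u_d^2,\infty)$. Let $B_1,B_2$ be uniform on the unit ball in $\R^d$, independent of each other and of the $U_i$. Throughout,
\[
\al:=d/2,\qquad m:=(d-1)/2.
\]
Theorem~\ref{th:1} will follow from the first two lemmas below, and Theorem~\ref{th:2} from the other two.

\begin{lemma}\label{lem:1}
Let $d\ge2$, $n\ge2$, and $f\in\F$. Then $M(x):=\E f(\sqrt{x_1}\,U_1+\dots+\sqrt{x_n}\,U_n)$ is continuously differentiable in $x\in[0,\infty)^n$, and
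\[
\frac{\partial M}{\partial x_1}-\frac{\partial M}{\partial x_2}
=\frac{x_2-x_1}{4d^2}\int_0^1s^{\al}\,\E\De^2f(Y_{x,s})\,ds,
\]
where $Y_{x,s}:=\sqrt{sx_1}\,B_1+\sqrt{sx_2}\,B_2+\sum_{i=3}^n\sqrt{x_i}\,U_i$.
\end{lemma}

\begin{lemma}\label{lem:2}
Let $d\ge2$, $f\in\F$, and $\ba\in\R^n$ with $\|\ba\|\le1$. Then $\E\De^2f(S_\ba)\ge\frac1n\E f(S_\ba)$.
\end{lemma}

\begin{lemma}\label{lem:3}
If $d\ge3$ and $\ba$ has at least two nonzero coordinates, then $\|S_\ba\|$ has a density on $(0,\infty)$ of the form $r^mg(r)$ with $g$ log-concave. In particular, this density is log-concave.
\end{lemma}

\begin{lemma}\label{lem:4}
Let $\xi$ and $\eta$ be nonnegative r.v.'s, where $\eta$ has a log-concave density. Suppose that $\E\xi^2\le\E\eta^2$ and $\E(\xi-s)_+^3\le\E(\eta-s)_+^3$ for all $s\ge0$. Then $\P(\xi>u)\le c_3\P(\eta>u)$ for all real $u$.
\end{lemma}

The main work is in Lemma~\ref{lem:2}. We integrate by parts three times along the gradient of $\|S_\ba\|^2$ on the product of the spheres. This device is standard in the Malliavin calculus \cite[Section~2.1]{nualart}; the point here is that the resulting weight is positive pointwise.

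Lemma~\ref{lem:1} is a differential form of \eqref{eq:BC}, and it comes from Lommel's integral for Bessel functions \cite[\S5.11]{watson}. Related first-order identities, in which a sphere is replaced by a ball, appear in \cite{BMNO,TT}. Lemma~\ref{lem:4} adapts Pinelis's method \cite[Theorem~3.11]{pin98} to the situation where only $s\ge0$ is available.

\begin{proof}[Proof of Lemma~\ref{lem:1}]
Let
\begin{equation}\label{eq:phi}
\phi(z):=\sum_{k=0}^\infty\frac{\Gamma(\al)\,z^k}{k!\,\Gamma(\al+k)},
\qquad\text{so that}\qquad
\frac{\partial}{\partial s}\big[s^\al\phi'(sz)\big]=s^{\al-1}\phi(sz).
\end{equation}
For $\omega\in\R^d$, put $z:=-\|\omega\|^2/4$. Then $\E e^{i\omega\cdot U_1}=\phi(z)$. Since $\|B_1\|^2$ has the density $\al s^{\al-1}$ on $(0,1)$, \eqref{eq:phi} gives $\E e^{i\omega\cdot B_1}=\al\phi'(z)$. In particular, $\phi$ and $\phi'$ are bounded on $(-\infty,0]$.

Up to an additive constant, $f(y)=\int\hat f(\omega)e^{i\omega\cdot y}\,d\omega$ for a Schwartz function $\hat f$. Up to the same constant, $M(x)=\int\hat f(\omega)\prod_j\phi(x_jz)\,d\omega$, and we may differentiate under the integral sign. By \eqref{eq:phi},
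\[
\frac{\partial}{\partial s}\Big(s^\al\big[\phi'(sx_1z)\phi(sx_2z)-\phi(sx_1z)\phi'(sx_2z)\big]\Big)
=(x_2-x_1)z\,s^\al\phi'(sx_1z)\phi'(sx_2z).
\]
Integrating over $s\in(0,1)$ and multiplying by $z$, we get
\[
\Big(\frac{\partial}{\partial x_1}-\frac{\partial}{\partial x_2}\Big)\phi(x_1z)\phi(x_2z)
=(x_2-x_1)\frac{z^2}{\al^2}\int_0^1s^\al\,\E e^{i\omega\cdot(\sqrt{sx_1}B_1+\sqrt{sx_2}B_2)}\,ds.
\]
It remains to note that $z^2/\al^2=\|\omega\|^4/(4d^2)$ and that $\De^2$ multiplies $\hat f(\omega)$ by $\|\omega\|^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:2}]
The case $\ba=0$ is trivial. If $0<\sigma\le1$, then $f_\sigma(y):=f(\sigma y)$ defines a function in $\F$, and $(\De^2f)(\sigma y)=\sigma^{-4}\De^2f_\sigma(y)$. So we may assume that $\|\ba\|=1$. After changing signs and deleting zero coordinates, we may also assume that all $a_i>0$.

If $(n-1)(d-1)\le6$, then $\sqrt n-1/\sqrt n\le n-1\le6/(d-1)$. In that case $\|S_\ba\|\le\sqrt n<u_d$, and both sides of the claimed inequality vanish. Assume from now on that
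\begin{equation}\label{eq:codim}
(n-1)(d-1)\ge7.
\end{equation}

\emph{Step 1: derivatives along the gradient.}
Regard $U_1,\dots,U_n$ as the coordinate maps on $(S^{d-1})^n$. Put $S:=S_\ba$, $t:=\|S\|^2$, and
\[
k_i:=a_iS\cdot U_i,\qquad v_i:=a_iS-k_iU_i,\qquad q_i:=\|v_i\|^2,\qquad G:=\sum q_i=t-\sum k_i^2.
\]
The tangent vector field $v=(v_1,\dots,v_n)$ is the gradient of $t/2$. Denote differentiation along $v$ by a dot, so that $\dot U_i=v_i$, and let $Dg:=\dot g/2$. Then $Dt=G$.

We have $t-1=\sum_{i\ne j}a_ia_j\,U_i\cdot U_j$, and linear functions are eigenfunctions of the Laplacian on $S^{d-1}$ with eigenvalue $-(d-1)$. Hence $\operatorname{div}v=-(d-1)(t-1)$. By the divergence theorem, for all smooth $g$ on $(S^{d-1})^n$,
\begin{equation}\label{eq:div}
\E Dg=\E Ag,\qquad\text{where}\quad A:=m(t-1).
\end{equation}

To differentiate $G$, introduce
\begin{gather*}
V:=\dot S=\sum a_iv_i,\qquad \be_i:=a_iV\cdot U_i,\qquad w_i:=a_iV-\be_iU_i-k_iv_i,\\
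\zeta_i:=v_i\cdot w_i=a_iV\cdot v_i-k_iq_i,\qquad J:=\sum a_iw_i,\qquad R:=\sum a_iq_iU_i,
\end{gather*}
and write $w:=(w_1,\dots,w_n)$. Both $v_i$ and $w_i$ are orthogonal to $U_i$. The product rule gives, successively,
\begin{gather*}
\dot k_i=\be_i+q_i,\qquad \dot v_i=w_i-q_iU_i,\qquad \dot q_i=2\zeta_i,\qquad \dot V=J-R,\\
\dot\be_i=a_i(J-R)\cdot U_i+\zeta_i+k_iq_i,\\
\dot w_i=a_i(J-R)-(2\be_i+q_i)v_i-k_iw_i+(\text{a multiple of }U_i).
\end{gather*}
Also, $V\cdot J-\sum k_i\zeta_i=\|w\|^2$ and $V\cdot R=\sum\be_iq_i$. Therefore
\begin{align}
DG&=\sum\zeta_i=\|V\|^2-\sum k_iq_i,\label{eq:D1}\\
2D^2G&=2\|w\|^2-3\sum\be_iq_i-\sum q_i^2,\label{eq:D2}\\
4D^3G&=(4J-3R)\cdot(J-R)-4\sum k_i\|w_i\|^2-14\sum\be_i\zeta_i-11\sum q_i\zeta_i-3\sum k_iq_i^2.\label{eq:D3}
\end{align}
On the set $\{G>0\}$, let
\[
h:=DG/G,\qquad h_2:=D^2G/G,\qquad h_3:=D^3G/G.
\]
These three functions are bounded, because $V,w_i,J,\be_i$ are $O(\sqrt G\,)$ and $q_i,\zeta_i,R$ are $O(G)$.

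\emph{Step 2: integration by parts.}
On $\{G>0\}$, define $N_0:=1$ and $N_{j+1}:=(A+(j+1)h)N_j-DN_j$ for $j=0,1,2$. Since $DA=mG$, $Dh=h_2-h^2$, and $Dh_2=h_3-hh_2$, we obtain the bounded functions
\begin{equation}\label{eq:N}
\begin{aligned}
N_1&=A+h,\\
N_2&=A^2+3Ah+3h^2-h_2-mG,\\
N_3&=A^3+6A^2h+15Ah^2+15h^3-(4A+10h)h_2+h_3-(3A+5h)mG.
\end{aligned}
\end{equation}
We claim that, for every smooth $\varphi$ with compact support in $(u_d^2,\infty)$,
\begin{equation}\label{eq:ibp}
\E\varphi^{(j)}(t)=\E\varphi(t)N_jG^{-j},\qquad j=1,2,3.
\end{equation}

If $t>1$ and $G\le\vp$, then each $U_i$ is within $O(\sqrt\vp\,)$ of $\pm S/\|S\|$, and hence within $O(\sqrt\vp\,)$ of $\pm U_1$. Here the implied constants may depend on $\ba$ and $d$. So, by \eqref{eq:codim}, as $\vp\downarrow0$,
\[
\P(t>1,\ G\le\vp)=O\big(\vp^{(n-1)(d-1)/2}\big)=O(\vp^{7/2}).
\]
In particular, $G^{-3}$ is integrable over $\{t>1\}$.

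Take a smooth $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $j=0,1,2$, apply \eqref{eq:div} to $g=\chi(G/\vp)\varphi(t)N_jG^{-j-1}$. The function $D[\chi(G/\vp)]=\chi'(G/\vp)\,hG/\vp$ is bounded uniformly in $\vp$ and vanishes unless $\vp\le G\le2\vp$. Its contribution is thus $O(\vp^{-3}\vp^{7/2})$. Letting $\vp\downarrow0$, we get by dominated convergence
\[
\E\varphi'(t)N_jG^{-j}=\E\varphi(t)N_{j+1}G^{-j-1},
\]
and \eqref{eq:ibp} follows by iteration.

On functions of $t=\|y\|^2$, the Laplacian of $\R^d$ acts as $4(t\partial_t^2+\al\partial_t)$. Hence
\begin{align*}
\tfrac1{16}\De^2f&=t^2\psi'''+2(\al+1)t\psi''+\al(\al+1)\psi'\\
&=(t^2\psi)'''+2(\al-2)(t\psi)''+(\al-1)(\al-2)\psi'.
\end{align*}
Let $\ga:=G/t\in[0,1]$, and recall that $\al=m+\frac12$. By \eqref{eq:ibp},
\begin{equation}\label{eq:W}
\E\De^2f(S)=16\E\psi(t)\frac{t^2W}{G^3},\qquad
W:=N_3+(2m-3)\ga N_2+(m-\tfrac12)(m-\tfrac32)\ga^2N_1.
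\end{equation}

\emph{Step 3: bounds on $h,h_2,h_3$.}
In this step and the next, fix a point where $t>u_d^2$ and $G>0$, and put $\ka:=A/6$. By \eqref{eq:ud}, $\ka\ge\sqrt t>1$. Thus
\[
|k_i|\le\ka,\qquad q_i\le G\le t\le\ka^2.
\]
We have $w=Hv$, where $H$ is the symmetric operator on the tangent space with the quadratic form
\[
(y_1,\dots,y_n)\longmapsto\Big\|\sum a_iy_i\Big\|^2-\sum k_i\|y_i\|^2.
\]
By the Cauchy--Schwarz inequality, the spectrum of $H$ lies in $[-\ka,1+\ka]\subset[-\ka,2\ka]$. Since $\|v\|^2=G$ and $v\cdot Hv=hG$, we can write
\[
h=\ka(\de-1)\qquad\text{with}\quad\de\ge0.
\]
The operator $(H+\ka)(2\ka-H)$ is nonnegative definite. This and \eqref{eq:D1} give, respectively,
\begin{equation}\label{eq:w}
\|w\|^2\le(2\ka^2+\ka h)G=\ka^2(1+\de)G,\qquad
\sum\be_i^2\le\|V\|^2\le(h+\ka)G\le\ka^2\de G.
\end{equation}
As $-3\be_iq_i-q_i^2\le\frac94\be_i^2$, it follows from \eqref{eq:D2} and \eqref{eq:w} that
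\begin{equation}\label{eq:h2}
h_2\le\ka^2\big(1+\tfrac{17}8\de\big)\le\ka^2(1+3\de).
\end{equation}

Now consider \eqref{eq:D3}. Its first term equals $4\|J-\frac78R\|^2-\frac1{16}\|R\|^2$, and $\|R\|^2\le\sum q_i^2\le\ka^3G$. For the other terms, \eqref{eq:w} and the Cauchy--Schwarz inequality yield
\begin{align*}
\sum k_i\|w_i\|^2&\le(1+\de)\ka^3G,&
\sum\be_i\zeta_i&\le\ka\sum|\be_i|\,\|w_i\|\le\sqrt{\de(1+\de)}\,\ka^3G\le(\tfrac12+\de)\ka^3G,\\
\sum k_iq_i^2&\le\ka^3G,&
\sum q_i\zeta_i&\le\ka^2\|v\|\,\|w\|\le\sqrt{1+\de}\,\ka^3G\le(1+\tfrac12\de)\ka^3G.
\end{align*}
So $4h_3\ge-\ka^3\big(25+\frac1{16}+\frac{47}2\de\big)$, and therefore
\begin{equation}\label{eq:h3}
h_3\ge-7\ka^3(1+\de).
\end{equation}

\emph{Step 4: positivity of the weight.}
With $A=6\ka$ and $h=\ka(\de-1)$, formulas \eqref{eq:N} become
\begin{align*}
N_1&=\ka(5+\de),\\
N_2&=\ka^2(21+12\de+3\de^2)-h_2-mG,\\
N_3&=\ka^3(75+81\de+45\de^2+15\de^3)-\ka(14+10\de)h_2+h_3-\ka(13+5\de)mG,
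\end{align*}
where $mG=mt\ga=(6\ka+m)\ga$. The coefficient of $h_2$ in $W$ is $-\ka(14+10\de)-(2m-3)\ga$, which is negative because $m\ge\frac12$. So we may substitute the bounds \eqref{eq:h2} and \eqref{eq:h3}. With $\tau:=1/\ka$, this gives $W/\ka^3\ge W_0+\ga W_1+\ga^2W_2$, where
\begin{align*}
W_0&:=54+22\de+15\de^2+15\de^3,\\
W_1&:=\tau\big[(2m-3)(20+9\de+3\de^2)-(6+m\tau)(13+5\de)\big],\\
W_2&:=\tau^2\big[(m-\tfrac32)(5m-\tfrac{29}2-2m\tau)+(m-\tfrac12)(m-\tfrac32)\de\big].
\end{align*}
Here $0<\tau<1$. Moreover $m\ge6\tau$, because $6\ka=m(t-1)\le m\ka^2$. Using these two facts in turn and then minimizing each quadratic in $\tau$, we get
\begin{align*}
W_1&\ge\tau\big[m(27+13\de+6\de^2)-(138+57\de+9\de^2)\big]\\
&\ge(162\tau^2-138\tau)+(78\tau^2-57\tau)\de+(36\tau^2-9\tau)\de^2
\ge-30-11\de-\de^2.
\end{align*}
The first product in the brackets defining $W_2$ is nonnegative if $m\le\frac32$. If $m>\frac32$, it is at least $(m-\frac32)(3m-\frac{29}2)\ge-\frac{25}3$. The second product is at least $-\de/4$. Thus $W_2\ge-9-\de$. Since $0\le\ga\le1$, we conclude that
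\[
W\ge15\ka^3.
\]

\emph{Step 5: conclusion.}
By Step 4, $t^2W/G^3\ge15\ka^3/t\ge1$ almost surely on $\{t>u_d^2\}$. So \eqref{eq:W} gives $\E\De^2f(S)\ge\E\psi(t)$. On the same set $N_1>0$, so \eqref{eq:ibp} gives $\E\psi'(t-s)\ge0$ for all $s\ge0$. Hence $\E\psi(t-s)$ is nonincreasing in $s\ge0$. As $t\le n$, it follows that
\[
n\E\psi(t)\ge\int_0^n\E\psi(t-s)\,ds=\E F(t)=\E f(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:3}]
Take $a>0$ and $y\in\R^d$ with $s:=\|y\|>0$. Then $\|y+aU_1\|^2=s^2+a^2+2as\theta$, where the r.v.\ $\theta$ has a density proportional to $(1-\theta^2)^{m-1}$ on $(-1,1)$. For $r=\|y+aU_1\|$, put
\[
p_1:=(r+s-a)(r+s+a),\qquad p_2:=(a-r+s)(a+r-s).
\]
Then $1-\theta^2=p_1p_2/(4a^2s^2)$, $p_1+p_2=4rs$, and $d\theta/dr=r/(as)$. So the density of $\|y+aU_1\|$ at $r$ is $C(r/s)^mK_a(r,s)$, where $C$ depends only on $a$ and $d$, and
\[
K_a(r,s):=\Big(\frac1{p_1}+\frac1{p_2}\Big)^{1-m}\quad\text{if }|r-s|<a<r+s,
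\qquad K_a(r,s):=0\quad\text{otherwise.}
\]
On the convex set $\{|r-s|<a<r+s\}$, each $p_j$ is a product of two positive affine functions of $(r,s)$. Hence $1/p_1$ and $1/p_2$ are log-convex there, and so is their sum. Since $m\ge1$, the function $K_a$ is bounded and log-concave on $\R^2$.

We may assume that all $a_i>0$. For $n=2$ the lemma holds with $g$ proportional to $K_{a_2}(\cdot,a_1)$. Adding a further summand $a_iU_i$ replaces $g$ by $r\mapsto C\int_0^\infty K_{a_i}(r,s)g(s)\,ds$. This function is again bounded. It is log-concave by Pr\'ekopa's theorem \cite{prekopa}, according to which marginals of log-concave functions are log-concave. The lemma follows by induction on $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:4}]
The tail $T(r):=\P(\eta>r)$ is continuous and, by Pr\'ekopa's theorem, log-concave. Also $T(0)=1$. If $T(u)=1$, there is nothing to prove. If $T(u)=0$, the hypothesis with $s=u$ gives $\P(\xi>u)=0$.

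Otherwise $u>0$, and a supporting line of $\ln T$ at $u$ gives a real $\lambda$ such that
\[
T(r)\le T(u)e^{\lambda(u-r)}\qquad\text{for all real }r.
\]
Let $L:=\lambda u$. Taking $r=0$ shows that $1\le e^LT(u)$, so that $L>0$. This also settles the case $L\le\sqrt2$, since $e^{\sqrt2}=4.11\ldots<c_3$.

If $\sqrt2\le L\le3$, then
\[
\P(\xi>u)\le\frac{\E\eta^2}{u^2}=\frac1{u^2}\int_0^\infty2rT(r)\,dr\le\frac{2e^L}{L^2}\,T(u)\le c_3T(u),
\]
because $2e^L/L^2$ is convex in $L$, with the values $e^{\sqrt2}$ and $c_3$ at the endpoints.

If $L\ge3$, then $s:=u-3/\lambda\ge0$, and
\[
\P(\xi>u)\le\frac{\E(\eta-s)_+^3}{(u-s)^3}
=\frac{\lambda^3}{27}\int_s^\infty3(r-s)^2T(r)\,dr\le\frac{6e^3}{27}\,T(u)=c_3T(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Suppose that $\bb^2$ is not a permutation of $\ba^2$. By \cite[Lemma~2.B.1]{MO}, one can pass from $\ba^2$ to $\bb^2$ by permutations and finitely many transfers $x\mapsto x(\theta_0)$, where
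\[
x(\theta):=(x_1+\theta,\,x_2-\theta,\,x_3,\dots,x_n),\qquad 0<\theta_0\le(x_2-x_1)/2.
\]
Given $\|B_1\|$ and $\|B_2\|$, the vector $Y_{x(\theta),s}$ is distributed as $S_{\ba'}$ for some $\ba'\in\R^n$ with $\|\ba'\|\le1$. So Lemmas~\ref{lem:1} and \ref{lem:2} give, for every $f\in\F$,
\begin{equation}\label{eq:transfer}
M(x(\theta_0))-M(x)\ge\frac1{4d^2n}\int_0^{\theta_0}(x_2-x_1-2\theta)\int_0^1s^\al\,\E f(Y_{x(\theta),s})\,ds\,d\theta.
\end{equation}
Take for $\psi$ a smooth probability density with support in $(u^2,u^2+\vp)$, and let $\vp\downarrow0$. By bounded convergence, \eqref{eq:transfer} remains true when $f$ is the indicator of $\{y\colon\|y\|>u\}$. Thus no transfer decreases the tail probability at $u$, which proves \eqref{eq:main}.

If $\P(\|S_\bb\|>u)>0$, then $\sum|b_i|>u$. For the last transfer, $\P(\|Y_{x(\theta),s}\|>u)$ is then positive whenever $(\theta,s)$ is close to $(\theta_0,1)$. So the right-hand side of \eqref{eq:transfer} is positive, and \eqref{eq:main} is strict.
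\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
If $\bb$ has only one nonzero coordinate, then so does $\ba$, and the claim is trivial. Otherwise, by Lemma~\ref{lem:3}, $\eta:=\|S_\bb\|$ has a log-concave density. Let $\xi:=\|S_\ba\|$, so that $\E\xi^2=\E\eta^2=1$.

By \cite[Lemma~1]{pin16}, the function $y\mapsto g(\|y\|)$ is bisubharmonic whenever $g\colon\R\to\R$ is even and twice differentiable with $g''$ convex. This applies to $g(r)=(|r|-s)_+^3$ for each $s\ge0$. So \eqref{eq:BC} supplies the remaining hypothesis of Lemma~\ref{lem:4}, and that lemma completes the proof.
\end{proof}

We can now state the exact bound announced above. Let
\[
Q_n(u):=\P(\|U_1+\dots+U_n\|>u\sqrt n\,).
\]

\begin{cor}\label{cor:1}
Let $d\ge2$ and $u\ge u_d$. Then, for every $n$,
\[
\max_{\ba\in\R^n,\ \|\ba\|=1}\P(\|S_\ba\|>u)=Q_n(u)\le Q_{n+1}(u)<\P(\|Z_d\|>u\sqrt d\,).
\]
If $u<\sqrt n$, the maximum is attained only when $a_1^2=\dots=a_n^2$.
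\end{cor}

Indeed, $(\frac1n,\dots,\frac1n)\prec\ba^2$ for every unit vector $\ba\in\R^n$, so Theorem~\ref{th:1} identifies the maximum and the maximizers. Applied in $\R^{n+1}$, it shows that $Q_n(u)\le Q_{n+1}(u)$, with strict inequality once $n+1>u^2$. By the central limit theorem, the limit of $Q_n(u)$ is the Gaussian tail.

As in \cite{NT,pin16}, conditioning on the lengths of the summands extends the results to general spherically invariant vectors.

\begin{cor}\label{cor:2}
Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$ with spherically invariant distributions. Then
\[
\P\Big(\|X_1+\dots+X_n\|>u\sqrt{\|X_1\|^2+\dots+\|X_n\|^2}\,\Big)\le c\,Q_n(u),
\]
with $c=1$ if $d\ge2$ and $u\ge u_d$, and with $c=c_3$ for all real $u$ if $d\ge3$.
\end{cor}

With $c=1$, equality holds for $X_i=U_i$. So, for $u\ge u_d$, the number $Q_n(u)$ is the exact size of the test that rejects spherical invariance of $n$ independent observations when their self-normalized sum exceeds $u$ in norm. The observations need not be identically distributed, and no moments are assumed.

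Finally, restrictions on $u$ and $d$ of the kind made above are necessary.

\begin{prop}\label{prop}
\emph{(i)} If $d\ge2$ and $0<u<\sqrt{1+2/d}$, then \eqref{eq:main} fails for some $n$ and some unit vectors $\ba,\bb$ with $\bb^2\prec\ba^2$.

\emph{(ii)} If $d=1$, then for every $n\ge3$ there are unit vectors $\ba,\bb\in\R^n$ with $\bb^2\prec\ba^2$ such that $\P(|S_\ba|>u)\ge n\P(|S_\bb|>u)>0$ for $u=(n-2)/\sqrt n$.
\end{prop}

\begin{proof}
In both parts, let $b_1=\dots=b_n=1/\sqrt n$.

(i) Suppose that \eqref{eq:main} holds at a given $u>0$ for all $n$ and all unit vectors $\ba$. Take $a_1^2=x\in(0,1)$ and $a_2=\dots=a_n$, and let $n\to\infty$. For $Y:=\sqrt x\,U_1+\sqrt{(1-x)/d}\,Z_d$, we get
\begin{equation}\label{eq:nec}
\P(\|Y\|\le u)\ge\P(\|Z_d\|\le u\sqrt d\,).
\end{equation}
By \eqref{eq:phi} and Taylor's formula in $x$, the characteristic function of $Y$ is
\[
\phi(-x\|\omega\|^2/4)\,e^{-(1-x)\|\omega\|^2/(2d)}
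=\Big(1-\frac{x^2\|\omega\|^4}{4d^2(d+2)}\Big)e^{-\|\omega\|^2/(2d)}+O(x^3)
\]
as $x\downarrow0$. The remainder is $O(x^3)$ in $L^1(\R^d)$, because each derivative of $\phi$ is bounded on $(-\infty,0]$. Indeed, $\phi^{(j)}$ is a multiple of the function $\phi$ for the dimension $d+2j$.

Let $p$ be the density of $Z_d/\sqrt d$. By Fourier inversion, the density of $Y$ is $p-x^2\De^2p/(4d^2(d+2))+O(x^3)$, uniformly on $\R^d$. So \eqref{eq:nec} forces $\int_{\|y\|\le u}\De^2p\le0$. By the divergence theorem, the radial derivative of $\De p$ is then nonpositive on the sphere $\|y\|=u$. This derivative equals $d^2u(d+2-d\,u^2)p$, whence $u^2\ge1+2/d$.

(ii) Here $\P(|S_\bb|>u)=2^{1-n}$. For a small $\vp>0$, let $a_1=\dots=a_{n-1}=1/\sqrt n-\vp$, and determine $a_n>0$ from $\|\ba\|=1$. Then $\sum a_i=\sqrt n-O(\vp^2)$, so that $\sum a_i-2a_j>u$ for each $j<n$. Hence $\P(|S_\ba|>u)\ge n2^{1-n}$.
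\end{proof}

The number $d+2$ in part (i) also appears, in a sufficient condition, in the comparison of centered and shifted Gaussian balls in \cite[Lemma~3]{NT}. By Theorem~\ref{th:1} and Proposition~\ref{prop}, the infimum $u_d^*$ of the thresholds valid for all $n$ satisfies
\[
d+2\le d\,(u_d^*)^2\le d+12+O(1/d).
\]
We do not claim that the number $12$ in Theorem~\ref{th:1} or the factor $c_3$ in Theorem~\ref{th:2} is the best possible. We also leave open whether Theorem~\ref{th:2} holds for $d=2$ and $u<u_2$. The conclusion of Lemma~\ref{lem:3} is false for $d=2$, since the density of $\|U_1+U_2\|$ is then unbounded.

\end{document}
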